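# On the Sample Complexity of Learning Decision Lists with a Restricted Focus of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with focus of attention $K$ (a $K$-RFA learner) sees the label of each example and $K$ attributes of its own choice. Under the uniform distribution, focus $k$ is known to suffice for learning $k$-decision-lists ($k$-DL). Polynomially many examples are known to suffice when $k=1$, and when the labels in the list alternate a bounded number of times.

We show that no polynomial bound holds for any $k\ge3$, and we determine what replaces it. For every $k\ge4$ and every fixed $K\ge2k$, the dependence of the sample complexity on the accuracy $\epsilon$ lies exactly at level $k-1$ of the Ackermann hierarchy. For 4-DL, for example, it is a tower of twos of height $(\log\frac1\epsilon)^{\Theta(1)}$. For $K=k$ it lies between levels $k-1$ and $k$. The lower bounds are information-theoretic, and they hold even when the focus grows like a small power of $\log\frac1\epsilon$. In contrast, focus $O(\log\frac1\epsilon)$ allows learning in polynomial time.

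## 1 Introduction

Suppose that an agency wants to recover the checklist by which an office decides applications. Each line of the checklist tests a few yes/no attributes, and the first line that applies settles the case. The agency may interview randomly chosen applicants. Each reports the decision but will answer only a hundred further questions. Everything else is favorable: the attributes are independent fair coins, nobody lies, and computation is free. How many interviews are needed to predict all but an $\epsilon$ fraction of the decisions?

This is the problem of learning decision lists under the uniform distribution in the *Restricted Focus of Attention* (RFA) model of Ben-David and Dichterman [BDD98]. With complete examples, $k$-DL is learnable in polynomial time for fixed $k$ [Riv87]. Ben-David and Dichterman showed that $k$ attributes per example suffice in principle. Birkendorf, Dichterman, Jackson, Klasner and Simon [BDJKS96] extended this to every known distribution. Under the uniform distribution they obtained efficient learners for 1-DL and for $k$-decision-lists with a constant number of alternations. This left open whether the restriction on alternations is needed.

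Later work approached RFA learning through the Chow parameters of threshold functions [OS11, DDFS14]. Since a $k$-decision-list is a polynomial threshold function of degree $k$, the theorem of Diakonikolas and Kane [DK19] shows that $\mathrm{poly}(n)\cdot\mathrm{Ackermann}(k+O(1),1/\epsilon)$ examples suffice. They expected the true dependence on $1/\epsilon$ to be quasi-polynomial. Lower bounds for learning decision lists and halfspaces from partial examples appear in [BDJKS96, KWM27], but they rely on choosing an unknown input distribution together with the target.

In this paper we show that Ackermann-type growth is real, and that it occurs already for decision lists. Let $A_2$ be the exponential function, $A_3$ the tower function, and so on, and put $s=\log(1/\epsilon)$. For fixed $k\ge4$ and $K\ge2k$ and for large $n$, the number $\mathrm{SC}$ of examples needed satisfies

$$A_{k-1}(s^{\gamma})\ \le\ \mathrm{SC}\ \le\ \mathrm{poly}(n)\cdot A_{k-1}(Cs),$$

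where $\gamma,C>0$ depend only on $k$ (Theorem 4.1 and Corollary 5.2). For $k=3$ the lower bound is $2^{2^{s^\gamma}}$. In particular, for no $k\ge3$ is $k$-DL efficiently learnable with focus $k$, or with any other constant focus. Since the two targets in our lower bound are decision lists, the quasi-polynomial bound expected in [DK19] fails within this small subclass, even if Fourier coefficients of much higher order are supplied.

The lower bounds hold for all $K\le s^\gamma$. On the other hand, focus $K=Cs$ permits a polynomial-time algorithm (Theorem 6.1). Thus a polynomial increase in the focus takes the sample complexity from Ackermann-type to polynomial.

For the lower bound we develop a general tool. It builds two lists whose visible difference is cancelled again and again by discrepancies on smaller and smaller sets. The sizes of these sets are regulated by circuits that the lists themselves verify. The wires of the circuits are attributes, so the learner can inspect them, and we protect them by secret sharing as in the private circuits of Ishai, Sahai and Wagner [ISW03]. Verifying a gate takes three literals. The upper bound explains why width three matters: unit propagation severely limits what lists of width two can hide.

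## 2 Definitions

Logarithms are to base 2. All probabilities and expectations refer to the uniform distribution. The letter $C$ and the $O$-notation denote constants that depend at most on $k$, and $C$ may change from line to line.

### 2.1 The Learning Model

In each call to the $K$-RFA oracle for $f:\{0,1\}^n\to\{0,1\}$, the learner names a set $I$ of at most $K$ attributes. It receives $(x_I,f(x))$ for a fresh random $x$. The choice of $I$ may depend on earlier answers.

**Definition 2.1** $\mathrm{SC}_{k,K}(n,\epsilon)$ *is the least number of calls with which some learner, for every $f\in k$-DL, outputs with probability at least $2/3$ a hypothesis of error less than $\epsilon$. The hypothesis and the running time are unrestricted.*

Throughout, $s=\log(1/\epsilon)\ge2$. We write $G^{(j)}$ for the $j$-fold iterate of a function $G$, and define

$$A_2(x)=2^x,\qquad A_{d+1}(x)=A_d^{(x)}(1),\qquad \exp_j=A_2^{(j)}.$$

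Non-integer arguments are rounded down. For $x\ge1$, $A_d(x)$ is nondecreasing in $d$ and in $x$.

### 2.2 Classes of Boolean Functions

A *term* is a consistent conjunction of literals, and its *width* is their number. A $k$-decision-list is a sequence of pairs $(t_i,b_i)$, where $t_i$ is a term of width at most $k$, $b_i\in\{0,1\}$, and the last term is empty. The $i$-th *region* is the set of points that satisfy $t_i$ and no earlier term. The list takes the value $b_i$ there. We identify formulas with their sets of solutions and with their indicator functions.

The next lemma says that few regions matter. Sharper compression results appear in [LWZ20].

**Lemma 2.2** *For every sequence of terms of width at most $k$ and every $\eta\in(0,1/2]$, one can select at most $C\log^k(1/\eta)$ regions so that the others have total measure at most $\eta$.*

**Proof:** We use induction on $k$, the case $k=0$ being trivial. If an empty term occurs, select the region of the first one and cut the sequence just before it. Scan the sequence, greedily collecting terms on pairwise disjoint variables. Stop at the end, or when $q=\lceil2^k\ln(2/\eta)\rceil$ terms have been collected. The unscanned regions have total measure at most $(1-2^{-k})^q\le\eta/2$.

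Every scanned term contains one of the at most $2kq$ literals on the collected variables. Assign it to one such literal. The terms assigned to a literal form, after deletion of that literal, a sequence of width $k-1$ whose regions contain the corresponding original regions. Apply the induction hypothesis to each of these sequences with $\eta/(4kq)$. □

### 2.3 The Fourier Transform

For a set $I$ of variables let $\chi_I=\prod_{i\in I}(-1)^{x_i}$ and $\hat P(I)=\mathbf E[P\chi_I]$. We write $P\equiv Q$ if $\hat P(I)=\hat Q(I)$ whenever $|I|\le K$. Independence gives two rules.

* If $P\equiv Q$, and $T$ shares no variable with $P$ or $Q$, then $PT\equiv QT$.
* A product of more than $K$ mean-zero functions on disjoint sets of variables is $\equiv0$.

## 3 A Tool for Proving Hardness

Fix $K\ge2$. A *weight* is a function $W$ from a Boolean cube to the nonnegative integers. It has *size* at most $\ell$ if there is a NAND circuit with at most $\ell$ wires, inputs included, such that $W(x)$ is the number of witnesses $w$ for which the circuit accepts $(x,w)$. Sums and products of weights have size polynomial in the total size of their parts. An integer constant has size polynomial in its bit length and the number of inputs.

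### 3.1 Cells

**Definition 3.1** *A* cell *has* control *variables $x$, one of which is its* switch, *and* bulk *variables $u$. It consists of:*

* *a CNF $\Gamma(x,u)$, called the* guard;
* *a sequence of terms, called* triggers, *each carrying a sign $\pm1$;*
* *weights $W_F(x),W_R(x),W_S(x)$ that vanish when the switch is 0.*

*Let $\sigma(x,u)$ be the sign of the first satisfied trigger, or $+1$ if there is none. Put*

$$F=W_F\Gamma,\qquad R=W_R\Gamma\sigma,\qquad S=W_S\Gamma,$$

*and define the* mass *of a function $P$ as $\sum_x\mathbf E_uP(x,u)$. We require:*

1. *If $x=0$, then for every $u$ the guard holds and no trigger is satisfied.*
2. *No trigger is satisfied where $F\ne0$. Some trigger is satisfied wherever $R\ne0$.*
3. *$F+R\equiv S$.*
4. *$F$ and $S$ have masses $2^{-a}$ and $2^{-b}$ for integers $a$ and $b$.*

*We call $a$ the* initial cost, *$b$ the* final cost *and $b-a$ the* gain. *The* width *of the cell bounds the number of literals in its clauses and triggers. Its* size *bounds the sizes of its three weights.*

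One should think of $F$ as a discrepancy between two lists. Adding the further discrepancy $R$ makes the total look like $S$, which is far smaller.

We can *pad* a cell by adding a bulk variable that the guard forces to 0 when the switch is 1. This raises both costs by one and does not change the size.

### 3.2 Hiding a Computation

The following lemma realizes a weight by a 3-CNF whose auxiliary variables are no more useful to the learner than the original ones. It combines the sharing of wires from [ISW03] with Tseitin's parity constraints on a graph [Tse68].

**Lemma 3.2** *Let $W(x)$ have size $\ell$. There are a 3-CNF $\Phi(x,y)$ and an integer $0\le c\le\mathrm{poly}(K,\ell)$ with the following property. For every set $I$ of at most $K$ of the $y$-variables, there are $\theta\in[-1,1]$ and a set $J$ of at most $|I|$ of the $x$-variables such that*

$$\mathbf E_y[\Phi(x,y)\chi_I(y)]=2^{-c}\,\theta\,W(x)\chi_J(x)\qquad\text{for all }x.$$

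*For $I=\emptyset$ we have $\theta=1$.*

**Proof:** Give each wire $g$ of the circuit $2K+1$ new variables $g_i$, called its shares. For each gate $o=\mathrm{NAND}(g,h)$ add variables $p_{ij}$ and clauses expressing $p_{ij}=g_i\wedge h_j$. Impose the following equations modulo 2:

* $\sum_io_i+\sum_{i,j}p_{ij}=1$ for each gate;
* the shares of each input wire belonging to $x$ sum to the corresponding bit of $x$;
* the shares of the output wire sum to 1.

For given $x$, a solution consists of an accepted witness and an arbitrary sharing of the value of each wire. Hence there are $W(x)$ times a fixed power of two solutions.

Now replace each equation $z_1+\dots+z_T=b$ by a system of its own, as follows. Take the graph on $[T]\times[T]$ with row edges $(i,j)(i,j+1)$ and cross edges $(i,j)(j,i)$ for $i\ne j$. Put a new variable on each edge. Require the edges at $(i,i)$ to sum to $z_i$, except that those at $(1,1)$ must sum to $z_1+b$. Require the edges at every other vertex to sum to 0. Each requirement involves at most three variables, so we obtain a 3-CNF $\Phi$ with $\mathrm{poly}(K,\ell)$ variables.

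The graph is connected. Therefore the system is solvable exactly when the original equation holds, and its solutions then form a coset of the cycle space. This proves the case $I=\emptyset$.

Let $E$ be a set of edges of one such graph. The average of $\chi_E$ over the coset is 0 unless $E$ is a cut. If $E$ is a cut, then $\chi_E$ equals, up to a fixed sign, the character of those $z_i$ for which $(i,i)$ lies on one side, and we may choose the side. Suppose that $r_0$ rows are split by the cut, and that $r_1\le r_2$ rows lie wholly on the two sides. The first side contains at most $r_0+r_1\le r_0+r_1r_2\le|E|$ diagonal vertices.

Thus averaging over all edge variables turns $\chi_I$ into 0, or into a signed character of at most $|I|$ variables among $x$, the shares and the $p_{ij}$. Its $x$-part is $\chi_J$. The rest is a function of at most $2K$ shares. These shares are uniform and independent whatever $x$ and the witness are, so the rest averages to a constant $\theta$. □

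**Lemma 3.3** *A cell of width $k\ge3$, size $\ell$ and costs $a,b$ yields $f,g\in k$-DL with*

$$\Pr[f\ne g]\ge2^{-a-\mathrm{poly}(K,\ell)},\qquad|\hat f(I)-\hat g(I)|\le2^{-(b-a)}\quad\text{for all }|I|\le K.$$

**Proof:** Apply Lemma 3.2 to $W_F+W_R$. Both lists begin with the negations of all clauses of $\Phi$ and $\Gamma$, labeled 0. They continue with the triggers, followed by the empty term with sign $+1$. The list $f$ labels sign $+1$ by 1 and sign $-1$ by 0, and $g$ does the opposite. Then $h=f-g=\Phi\Gamma\sigma$.

Let $d$ be $c$ plus the number of control variables. Averaging over $y$ gives $\mathbf E|h|\ge2^{-d-a}$. In particular $d+a\ge0$. For $|I|\le K$, the same averaging gives a set $I'$ with $|I'|\le K$ such that

$$|\hat h(I)|\le2^{-c}\,\bigl|\mathbf E[(F+R)\chi_{I'}]\bigr|=2^{-c}\,\bigl|\mathbf E[S\chi_{I'}]\bigr|\le2^{-d-b}\le2^{a-b}.\qquad\square$$

At the price of one more literal, the control part of any cell can be made small.

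**Lemma 3.4** *A cell of width $k\ge3$, size $\ell$ and initial cost $a$ yields a cell of width $k+1$, size $O(K)$, initial cost at most $a+\mathrm{poly}(K,\ell)$, and the same gain.*

**Proof:** The new control variables are a switch $e$ and a string $\pi$ consisting of two blocks of $K+1$ bits. Three of the four values of the pair of block parities stand for the *modes* $F,R,S$. Let $W(x,\pi)=W_X(x)$ if $\pi$ has mode $X$, and let $W(x,\pi)=0$ for the fourth value. Lemma 3.2 gives $\Phi(x,\pi,y)$.

The new bulk is $(x,u,y)$. The new guard consists of the clauses of $\Gamma$ and $\Phi$, each with the literal $\bar e$ added. The new triggers are the old ones with $e$ added. The new weight for $X$ is the indicator that $e=1$ and $\pi$ has mode $X$. Conditions 1 and 2 are immediate.

For condition 3, take a character of order at most $K$ and average over $y$. By Lemma 3.2 it remains to check that

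$$\mathbf 1[\text{mode }F]\,F+\mathbf 1[\text{mode }R]\,R-\mathbf 1[\text{mode }S]\,S\equiv0.$$

Each of the three indicators is $\equiv1/4$, so this follows from $F+R\equiv S$. Finally, both masses are multiplied by the same power of two, whose exponent is at most $\mathrm{poly}(K,\ell)$ in absolute value. □

### 3.3 Iterating Cells

The next construction uses the gain of one cell to pay the initial cost of the next.

**Lemma 3.5** *Suppose that cells $1,\dots,N$ have width $k$ and size $\ell$, and that cell $j$ has initial cost $a_j\ge0$ and final cost $a_{j+1}\ge0$. Then there is a cell of width $k$, size $\mathrm{poly}(K,N,\ell)$, initial cost $KNa_1$ and final cost at least $a_{N+1}-2KN^2$.*

**Proof:** Take $KN$ *tracks*, each holding its own copy of all $N$ cells. The new control variables are those of the copies, a switch $e$, and a variable $e'$. Until the last step, all functions are understood to carry the factor $\mathbf 1[e=1,e'=0]$. The guard is the conjunction of all guards.

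The first trigger is $e'$, with sign $+1$. Then, for $j=N,\dots,1$, we list the triggers of the copies of cell $j$, from the last track to the first. If $j\ge2$, they are followed by the switches of these copies, each with sign $+1$.

For $X\in\{F_j,R_j,S_j\}$, the *state* $X^i$ of track $i$ is the function $X$ on that track's copy of cell $j$, multiplied by the indicator that all other control variables of the track are 0. By condition 1, the other cells of the track then impose no constraint and satisfy no trigger. The states $S_j^i$ and $F_{j+1}^i$ have equal mass, so their difference has mean zero. A *configuration* is a product of one state per track.

We rewrite $F=\prod_iF_1^i$ in $N$ stages, collecting summands for $R$ as we go. A configuration enters stage $j$ with a set $\Lambda$ of $K(N-j+1)$ *live* tracks, all in state $F_j$. Every other track is in a state $F_{j'}$ with $j'\le j$ or $S_{j'}$ with $j'<j$. These other tracks never change again, and we omit their factors.

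*Running.* Applying condition 3 to one live track after another gives

$$\prod_{i\in\Lambda}F_j^i+\sum_{i\in\Lambda}R_j^i\prod_{i'\in\Lambda,\ i'<i}S_j^{i'}\prod_{i'\in\Lambda,\ i'>i}F_j^{i'}\ \equiv\ \prod_{i\in\Lambda}S_j^i.$$

On the support of the $i$-th summand, the first satisfied trigger belongs to cell $j$ on track $i$, by condition 2. So the summand has the sign prescribed by the triggers. We put these summands into $R$.

*Exchanging* (if $j<N$). Write $S_j^i=F_{j+1}^i+(S_j^i-F_{j+1}^i)$, multiply out, and drop the products that contain more than $K$ differences. This gives

$$\prod_{i\in\Lambda}S_j^i\ \equiv\sum_{U\subseteq V\subseteq\Lambda,\ |V|\le K}(-1)^{|V\setminus U|}\prod_{i\in U}S_j^i\prod_{i\in\Lambda\setminus U}F_{j+1}^i.$$

Move the negative summands to the left side and put them into $R$. They are now positive. This is the prescribed sign, because their first satisfied trigger is the switch of a copy of cell $j+1$. Each remaining summand enters stage $j+1$, with the first $|\Lambda|-K$ elements of $\Lambda\setminus U$ as its live tracks.

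Let $S$ be the sum of the configurations left after stage $N$. Then $F+R\equiv S$. Exactly $K$ tracks cease to be live in the $j$-th exchange, and each has mass $2^{-a_{j+1}}$. Hence all summands of $S$ have the same mass $2^{-b'}$, with $b'\ge a_{N+1}$. Their number $H$ is at most $4^{KN^2}$. Take one of them, replace $e'=0$ by $e'=1$, and add $4^{KN^2}-H$ copies of it to both $R$ and $S$. The mass of $S$ is now $2^{-(b'-2KN^2)}$.

A witness for a new weight names a summand by its history of pairs $(U,V)$ and, where needed, the running track or the number of the added copy. It also contains a witness for the weight of each track's state. Unused witness bits must be 0. All this is checked by a circuit of size $\mathrm{poly}(K,N,\ell)$. □

## 4 Hardness of Learning Decision Lists

**Theorem 4.1** *For every $k\ge3$ there are $\gamma,c>0$ such that, for all sufficiently small $\epsilon$, all $K\le s^\gamma$ and all $n\ge(s/c)^k$,*

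$$\log\mathrm{SC}_{k,K}(n,\epsilon)\ \ge\ \min\{A_{k-1}(s^\gamma),\ cn^{1/k}\}.$$

For $\epsilon=1/n$ the resulting number of examples is superpolynomial in $n$. For $k\ge4$ and fixed $K$, it is $2^{\Omega(n^{1/k})}$ already when $\epsilon=2^{-(\log^*n)^C}$.

The construction starts from a cell whose gain is nearly linear in its initial cost and whose size is only polylogarithmic in it. The proof is in Appendix A.

**Lemma 4.2** *There is an absolute constant $C_0$ such that, for every integer $a\ge K^{C_0}$, there is a cell of width 3, size $\mathrm{poly}(K,\log a)$, initial cost $a$ and gain at least $a/(C_0K^4\log a)$.*

**Lemma 4.3** *For all $k\ge3$, $K\ge2$ and $m\ge1$ there is a cell of width $k$ whose size and initial cost are at most $(Km)^C$ and whose gain is at least $A_{k-1}(m)$.*

**Proof:** We use induction on $k$. In both parts we put $a_1=(Km)^{C_1}$, where $C_1$ is a sufficiently large integer depending only on $k$.

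Let $k=3$. Take cell $j$ from Lemma 4.2 with initial cost $a_j$, and let $a_{j+1}$ be its final cost. Stop at the first $N$ with $a_{N+1}\ge2^{a_1}$. For $j\le N$ we have $\log a_j<a_1$, and hence

$$a_{j+1}\ge a_j\Bigl(1+\frac1{C_0K^4a_1}\Bigr).$$

Thus $N$ and the sizes of the cells are $\mathrm{poly}(K,a_1)$. Lemma 3.5 gives a cell with size and initial cost $\mathrm{poly}(K,a_1)$, and with gain at least $2^{a_1}-\mathrm{poly}(K,a_1)\ge2^m$.

Now assume the claim for $k$. By Lemma 3.4 and padding, there is a constant $C_2$ such that for every integer $a\ge K^{C_2}$ we have a cell of width $k+1$, size $O(K)$, initial cost $a$ and gain at least $A_{k-1}(\lfloor a^{1/C_2}/K\rfloor)$. Define $a_2,a_3,\dots$ as before, using these cells. For large $C_1$, every $a\ge a_1$ satisfies

$$2^{\lfloor a^{1/C_2}/K\rfloor}\ge(Ka)^{C_2}.$$

It follows that $a_{j+1}\ge(Ka_j)^{C_2}$, and therefore that $a_{j+2}\ge A_{k-1}(a_j)$.

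Put $N=2m+2$ and $Y=a_{2m+1}$. Then $Y\ge\max\{a_1,A_k(m)\}$ and $a_{N+1}\ge2^Y$. Lemma 3.5 gives a cell of width $k+1$, with size and initial cost $(Km)^{O(1)}$, whose gain is at least

$$2^Y-2KN^2-KNa_1\ \ge\ 2^Y-Y^2\ \ge\ A_k(m).\qquad\square$$

**Proof of Theorem 4.1:** We may assume $K=\lfloor s^\gamma\rfloor\ge3$. Apply Lemma 4.3 with $m=K+1$, and then Lemma 3.3. For small $\gamma$ and $\epsilon$, the resulting lists satisfy

$$\Pr[f\ne g]\ge2^{-K^C}\ge2^{-\sqrt s}\ge4\epsilon.$$

Their Fourier coefficients of order at most $K$ differ by at most $\delta=2^{-A_{k-1}(K+1)}$.

The Fourier coefficients of a term have absolute values summing to 1. So each possible answer of the oracle has probabilities under $f$ and $g$ that differ by at most $\delta$. Since $A_{k-1}(K+1)\ge2A_{k-1}(K)\ge A_{k-1}(K)+K+5$, the answers to one call have total variation distance at most

$$2^K\delta\le2^{-A_{k-1}(K)}/32.$$

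To reduce the number of variables, let $\eta=2^{-cn^{1/k}}/32\le\epsilon$. In each list keep only the empty term and the terms selected by Lemma 2.2. This changes each function on a set of measure at most $\eta$. For small $c$, the two shortened lists together use at most $n$ variables. They still differ with probability at least $2\epsilon$, so no hypothesis has error less than $\epsilon$ for both.

Let $\mu$ be the minimum in the theorem. For the shortened lists, the answers to any one call have distance at most $\frac3{32}2^{-\mu}$. Coupling the calls one by one shows that $2^\mu$ adaptive calls give distance at most $3/32$. A successful learner needs distance at least $1/3$. □

## 5 Learning Decision Lists with a Fixed Focus

We now show that the level in Theorem 4.1 is the right one. Part (b) below is a quantitative form, for the uniform distribution, of the separation theorem in [BDJKS96, Theorem 5.1].

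**Theorem 5.1** *Let $f,g\in k$-DL with $\Pr[f\ne g]\ge\epsilon$.*

*(a) Some term $t$ of width at most $2k$ satisfies $|\mathbf E[(f-g)t]|\ge2^{-B}$, where $B=s^C$ for $k=2$, $B=\exp_3(Cs)$ for $k=3$, and $B=A_{k-1}(Cs)$ for $k\ge4$.*

*(b) Some term of width at most $k$ satisfies the same inequality with $B=\exp_3(Cs)$ for $k=2$, and $B=A_k(Cs)$ for $k\ge3$.*

**Corollary 5.2** *With $B$ as in the respective part of Theorem 5.1, $\mathrm{poly}(n)\cdot4^B$ examples suffice to learn $k$-DL with focus $2k$ or $k$. In particular,*

$$\mathrm{SC}_{k,2k}\le\mathrm{poly}(n)\,A_{k-1}(Cs)\quad(k\ge4),\qquad\mathrm{SC}_{k,k}\le\mathrm{poly}(n)\,A_k(Cs)\quad(k\ge3).$$

**Proof:** Estimate $\mathbf E[ft]$ to within $2^{-B}/3$ for all terms $t$ of the permitted width, and output any $k$-decision-list that fits all estimates to this accuracy. The target fits, and by Theorem 5.1 every list that fits has error less than $\epsilon$. The displayed bounds use $A_d(x+1)\ge2^{A_d(x)}$ for $d\ge3$. □

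Part (a) saves a level because of the following property of 2-CNFs.

**Lemma 5.3** *Let $X$ be a set of measure at least $2^{-\beta}$. Call a literal* rare *if it holds on less than a quarter of $X$. There are at most $6\beta$ rare literals. Moreover, let $\Psi\supseteq X$ be a 2-CNF, let $\tau$ be a term with $\Psi\wedge\tau$ satisfiable, and let $\tau^\circ$ consist of the rare literals of $\tau$. Then*

$$\Pr[\Psi\wedge\tau]\ge2^{-|\tau|(\beta+2)}\Pr[\Psi\wedge\tau^\circ].$$

**Proof:** Under the uniform distribution on $X$, the variable of a rare literal has entropy less than $5/6$. Subadditivity of entropy gives the first claim.

For each non-rare literal $l$ of $\tau$, consider the literals reachable from $l$ in the implication graph of $\Psi$, including $l$. They all hold on $X\wedge l$, a set of measure at least $2^{-\beta-2}$, so there are at most $\beta+2$ of them. Let $I$ be the union of these sets of literals. Then $I\cup\tau$ is consistent, since it holds at any solution of $\Psi\wedge\tau$.

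Take a solution of $\Psi\wedge\tau^\circ$ and overwrite it so that $I$ holds. The result satisfies $\tau$. It also satisfies $\Psi$: if $I$ falsifies one literal of a clause, then it contains the other. This map is at most $2^{|I|}$-to-one. □

**Proof of Theorem 5.1:** We treat both parts together. Put $w=2$ in case (a) and $w=1$ in case (b). Let $\delta$ be the maximum of $|\mathbf E[(f-g)t]|$ over terms of the permitted width. Let $t_i,P_i$ be the terms and regions of $f$, and let $t'_j,Q_j$ be those of $g$. Write $\Delta=\{f\ne g\}$ and $\kappa(X)=\log(1/\Pr[X])$.

*Step 1: a chain of regions.* By Lemma 2.2, for every nonempty set $X$ there are $i,j$ with

$$\kappa(X\cap P_i\cap Q_j)\le\kappa(X)+C\log(\kappa(X)+2).\tag{1}$$

We construct nonempty sets $D_0,D_1,\dots\subseteq\Delta$ and terms $\tau_r\supseteq D_r$ of the following form:

* in case (a), $D_r=P_{i_r}\cap Q_{j_r}$ and $\tau_r=t_{i_r}\wedge t'_{j_r}$;
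* in case (b), $D_r=P_{i_r}\cap\Delta$ and $\tau_r=t_{i_r}$.

Obtain $D_0$ by applying (1) to $\Delta$. Suppose that $\Pr[D_r]>2\delta$. The function $f-g$ is a nonzero constant on $D_r$. So the subset $X$ of $\tau_r$ on which it takes the opposite value has measure at least $\Pr[D_r]-\delta\ge\Pr[D_r]/2$. On $X$ the list $f$ stops before position $i_r$. In case (a), $g$ also stops before position $j_r$. Obtain $D_{r+1}$ by applying (1) to $X$.

The positions decrease, so the chain ends at some $D_T$. With $\kappa_r=\kappa(D_r)$ we have

$$\kappa_0\le Cs,\qquad\kappa_{r+1}\le\kappa_r+C\log(\kappa_r+2),\qquad\delta\ge2^{-\kappa_T-1}.\tag{2}$$

It remains to bound $\kappa_T$. Call a term *forbidden at $r$* if it precedes position $i_r$ in $f$ or, in case (a), position $j_r$ in $g$. Let $\Psi_r$ be the $k$-CNF saying that no such term holds. Then $D_r\subseteq\Psi_r\subseteq\Psi_{r+1}$. In case (a), $D_r=\Psi_r\wedge\tau_r$.

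*Step 2: reducing the width.* We walk along the chain and maintain a family $\mathcal N$ of terms, called *cores*, such that every currently forbidden term contains all the literals of some core. (Similar decompositions of CNFs are used in [AW21, Tan22].) Initially the only core is the empty term. The *rank* of a core $v$ is $k-|v|$. A core is *open* if its rank exceeds $w$. It is *heavy at $r$* if $\Pr[D_r\wedge v]\ge\Pr[D_r]/(2|\mathcal N|)$.

While some open core $v$ is heavy at the current index $r$, we *expand* it. Delete $v$ from the forbidden terms that contain it. The remainders are nonempty, because $D_r\wedge v$ is satisfiable. Choose a maximal family of remainders on disjoint variables, say $q$ of them. From $\Pr[\Psi_r\wedge v]\le(1-2^{-k})^q$ we get

$$q\le2^k\bigl(\kappa_r+\log(2|\mathcal N|)\bigr).\tag{3}$$

Replace $v$ by the terms $v\wedge l$, where $l$ ranges over the at most $2kq$ literals on the variables of this family. By maximality, the invariant is preserved.

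When no open core is heavy, at least half of $D_r$ falsifies all open cores. Let $Z$ be the set of variables occurring in cores. There is then an assignment $z_r$ to $Z$ that falsifies all open cores and satisfies

$$2^{-\kappa_r-1}\le\Pr[D_r\mid z_r]\le2^{-\kappa_r+|Z|}.\tag{4}$$

Under $z_r$ every forbidden term is false or has at most $w$ literals left. Hence the restriction $\Psi_r|z_r$ is a $w$-CNF. We record $z_r$ and advance to index $r+1$.

Define the *clock* as the maximum, rounded up, of a large constant and all values of $k|\mathcal N|$ and $\kappa_r$ encountered so far. The clock is at least $|Z|$. By (3), an expansion raises it from $h$ to at most $Ch\le2^h$.

*Step 3: the clock between expansions.* Consider a stretch of the walk without expansions, so that $Z$ is fixed. Call an index *new* if its assignment $z_r$ has not occurred earlier in the stretch. Suppose that the clock is $h$ at a new index. We claim that at the next new index, or at the end of the stretch if there is none, the clock is at most

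$$(2^{|Z|}h)^C.\tag{5}$$

For each assignment $z$ seen so far, let $X_z$ be the restriction $D_r|z$ at its first occurrence. By (4), $X_z$ has measure at least $2^{-h-1}$.

In case (b), each $\Psi_r|z_r$ is a subcube. At the first occurrence of $z$ its codimension is at most $h+1$. If $r<r'$ both have assignment $z$, then the nonempty set $D_{r'}|z$ lies in $\Psi_{r'}|z$. It is disjoint from $\Psi_r|z$, because $t_{i_{r'}}$ is forbidden at $r$. So the codimension drops at every occurrence, and at most $2^{|Z|}(h+2)$ indices pass before the next new one. Now (2) gives (5).

In case (a), let the *type* of $r$ consist of $z=z_r$ and the literals of $\tau_r|z$ that are rare for $X_z$. By Lemma 5.3, the assignments seen so far allow at most $p=2^{|Z|}(6h+7)^{2k}$ types. If $r<r'$ have the same type $(z,\tau^\circ)$, then

$$D_r|z\ \subseteq\ (\Psi_{r'}|z)\wedge\tau^\circ.$$

Lemma 5.3 and (4) therefore give $\kappa_{r'}\le\kappa_r+Ch$.

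Let $u$ be the running maximum of $h$ and the values $\kappa_r$ at indices that are first of their type. All values before the next new index are at most $u+Ch$. The quantity $u$ increases at most $p$ times, and by (2) each increase is $O(h+\log u)$. Hence $u\le(ph)^C$. One more application of (2) gives (5).

A stretch has at most $2^{|Z|}$ new indices. Iterating (5), we see that a whole stretch raises the clock from $h$ to at most

$$\exp_3(Ch)\le A_2^{(4)}(h).\tag{6}$$

*Step 4: counting expansions.* Let $H_d(h)$ be the largest clock value reachable from a clock of at most $h$ while only cores of rank at most $d$ are expanded. By (6), $H_w\le A_2^{(4)}$.

For $d>w$, no core of rank $d$ is created during such a period, so at most $h$ of them are expanded. Between these expansions only cores of smaller rank are expanded. Thus

$$H_d(h)\le(H_{d-1}\circ A_2)^{(h+1)}(h).$$

Induction on $j\ge1$ now gives

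$$H_{w+j}(h)\le A_{j+1}^{(5h+5)}(h)\le A_{j+2}(6h+5)\le A_{j+2}^{(4)}(h).$$

If $k=w=2$, no core is ever open and $Z=\emptyset$, so (5) gives $\kappa_T\le s^C$. Otherwise the empty core is expanded at index 0. This leaves the clock at $O(s)$ and all cores at rank $k-1$. Hence $\kappa_T\le H_{k-1}(Cs)$. This is at most $\exp_3(Cs)$ if $k=w+1$, and at most $A_{k-w+1}(Cs)$ if $k\ge w+2$. The theorem follows from (2). □

## 6 Learning Decision Lists with a Logarithmic Focus

The range of $K$ in Theorem 4.1 is optimal up to the exponent $\gamma$. This follows from Lemma 2.2 and standard tools.

**Theorem 6.1** *For fixed $k$, $k$-DL is properly learnable under the uniform distribution in time $\mathrm{poly}(n,1/\epsilon)$ with focus $C\log(1/\epsilon)$.*

**Proof:** We use two published results. First, for $\eta\le1/2$, all but $\eta$ of the squared Fourier weight of a $k$-CNF lies on at most $\eta^{-C}$ sets, each of size at most $C\log(1/\eta)$ [Man95]. Second, given query access to a Boolean function, one can find with high probability, in time $\mathrm{poly}(n,1/\zeta)$, a list containing all sets whose coefficient has magnitude at least $\zeta$ [KM93].

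Let $\phi$ be a known $k$-CNF, let $b\in\{0,1\}$, and let $\psi=\mathbf 1[f\ne b]$. We can estimate $\mathbf E[\phi\psi]=\sum_I\hat\phi(I)\hat\psi(I)$ to within $\theta$ as follows. Put $\eta=\theta^2/8$, run the search on $\phi$ with $\zeta^2=\eta^{C+1}$, and retain the sets of size at most $C\log(1/\eta)$. The omitted squared weight of $\phi$ is at most $2\eta$. By Cauchy–Schwarz, the omitted sets contribute at most $\theta/2$. For each retained $I$, estimate $\hat\phi(I)$ by sampling and $\hat\psi(I)$ by calls with focus $I$. This takes time $\mathrm{poly}(n,1/\theta)$.

Now run Rivest's algorithm on estimates, as in [Kea98]. Let $N=C\log^k(2/\epsilon)$ be the bound of Lemma 2.2 for measure $\epsilon/2$, and put $\theta=\epsilon/(5N)$. Let $\Psi$ say that no term chosen so far holds. Append any pair $(t,b)$, with $t$ unused and of width at most $k$, for which the estimate of $\Pr[\Psi\wedge t\wedge f\ne b]$ is at most $\theta$. Stop when the empty term is appended.

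The first unused term of the target always qualifies, so the algorithm ends after $O(n^k)$ steps. Each region of the hypothesis contributes error at most $2\theta$. By Lemma 2.2, applied to the hypothesis, the total error is at most $\epsilon/2+2\theta N<\epsilon$. Standard amplification makes all estimates valid simultaneously. □

## 7 Further Research

Width two is the only width for which the polynomial question remains open. With focus 4, quasi-polynomially many examples suffice for 2-DL. We do not know whether polynomially many suffice with focus 2, or with any other constant focus.

For $k\le K<2k$ our bounds differ by one level. The difficulty is that a term of one list may then be cancelled by points that lie late in the other list. It would be interesting to know whether this really makes learning harder. For $k=3$ and $K\ge6$ both bounds are towers of fixed height, but the heights differ.

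Finally, for each $k\ge3$ the least focus that permits polynomial sample complexity lies between $(\log\frac1\epsilon)^\gamma$ and $C\log\frac1\epsilon$. We have not tried to optimize $\gamma$, and the correct exponent is unknown.

## Appendix

## A Proofs of Section 4

### A.1 An Interpolation Identity

The following is an integer version of Špalek's dual polynomial for OR [Spa08].

**Lemma A.1** *Let $M=16K^2$. There are a power of two $\alpha$ and nonnegative integers $\psi^+(J),\psi^-(J)$, for $\emptyset\ne J\subseteq[M]$, such that $\sum_J\psi^+(J)\le\alpha/2$ and*

$$\alpha\,\phi(\emptyset)+\sum_J\psi^+(J)\phi(J)=\sum_J\psi^-(J)\phi(J)$$

*for every function $\phi$ that depends on the membership of at most $K$ elements. All these numbers have $\mathrm{poly}(K)$ bits, and $\psi^\pm(J)$ depends only on $|J|$.*

**Proof:** The average of $\phi$ over the sets of size $t$ is a polynomial in $t$ of degree at most $K$. Extrapolate it to $t=0$ from the nodes $t_0=1$ and $t_i=16i^2$, $1\le i\le K$. The Lagrange coefficients $\lambda_i=\prod_{j\ne i}t_j/(t_j-t_i)$ satisfy $\lambda_0>0$ and, for $i\ge1$,

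$$|\lambda_i|=\frac1{16i^2-1}\cdot\frac{2\,(K!)^2}{(K-i)!\,(K+i)!}\le\frac14\cdot\frac2{4i^2-1}.$$

Hence $\sum_{i\ge1}|\lambda_i|\le1/4$.

Define $\psi_0(\emptyset)=1$, $\psi_0(J)=-\lambda_i/\binom M{t_i}$ if $|J|=t_i$, and $\psi_0(J)=0$ otherwise. Then $\psi_0$ is orthogonal to every such $\phi$, and its positive values at nonempty sets sum to at most $1/4$. Its values have a common denominator $D$ with $\mathrm{poly}(K)$ bits.

Let $\alpha$ be the least power of two with $\alpha\ge2^{M+2}D$, and let $D'$ be the remainder of $\alpha$ modulo $D$. Put

$$\psi(J)=(\alpha-D')\psi_0(J)+D'(-1)^{|J|}.$$

This function is integer-valued, is orthogonal to every $\phi$ because $M>K$, and has $\psi(\emptyset)=\alpha$. Its other positive values sum to at most $\alpha/4+2^MD\le\alpha/2$. Let $\psi^+$ and $\psi^-$ be its positive and negative parts. □

### A.2 Proof of Lemma 4.2

The triggers will compute Beigel's ODD-MAX-BIT function [Bei94], and the alternating sum below is related to the dual witnesses in [Tha16]. The additional task is to realize exponentially small masses with a circuit of polylogarithmic size.

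Let $d$ be the largest integer with $M2^{d+1}\le a$, and put

$$q=2Md,\qquad r=q+2,\qquad L=\lfloor(2^d-1)/r\rfloor.$$

*States.* There are $M$ registers. Register $i$ holds two $d$-bit numbers, a *position* $p_i$ and a *counter* $c_i$. A *state* $\xi$ gives the contents of all registers, so there are $2^q$ states. Write $p(\xi)=\max_ip_i$ and $c(\xi)=\sum_ic_i$. For real functions on states, write $\nu\sim\nu'$ if $\nu-\nu'$ is orthogonal to every function of at most $K$ registers.

*Variables, guard and triggers.* Let $e$ be the switch. Each register has the following variables and clauses of its own.

* For $1\le j\le d$ and $b\in\{0,1\}$, a control variable $x_{j,b}$ says that bit $j$ of the position is $b$.
* There is a bulk variable $v_w$ for every binary string $w$ of length at most $d$. The guard says that $e$ implies $v_w=1$ for the empty string $w$. For $|w|=j-1$, it says that $x_{j,b}$ implies $v_{wb}=v_w$ and $v_{w\bar b}=0$.
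* The counter is stored in binary in $d$ control variables. The bit of value $2^j$ has $2^j$ bulk variables of its own, which the guard forces to 0 when the bit is 1.

All clauses have width at most 3 and contain a negated control variable. The triggers are the terms $e\wedge v_w$ with $|w|=d$ and $w\ne0^d$, over all registers. They are listed in decreasing order of the number $p$ represented by $w$, and have sign $(-1)^p$. So condition 1 holds.

Suppose that $e=1$ and the control variables encode a state $\xi$. The guard then forces $v_w=1$ exactly for the prefixes $w$ of the position. Hence $\sigma=(-1)^{p(\xi)}$, and some trigger is satisfied if and only if $p(\xi)>0$. The clauses of register $i$ hold with probability $2^{-(2^{d+1}-1)-c_i}$.

For a function $\nu$ on states, let $[\nu]$ equal $\alpha^r2^{c(\xi)}\nu(\xi)\Gamma$ when $e=1$ and the control variables encode $\xi$, and let it be 0 otherwise. The factor $2^{c_i}$ cancels the dependence of the probability above on $c_i$. Hence every register that a given character does not touch averages to a constant, and

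$$\nu\sim\nu'\ \Longrightarrow\ [\nu]\equiv[\nu'],\qquad\mathrm{mass}\,[\nu]=\alpha^r\,2^{-M(2^{d+1}-1)}\sum_\xi\nu(\xi).\tag{7}$$

*Rounds.* For $0\le j\le L$, let $\Omega_j$ be the set of states with

$$p(\xi)=jr,\qquad j\le c(\xi)<j+M,\qquad c_i\le j\ \text{ for all }i.$$

These sets are nonempty, and $\Omega_0$ contains only the zero state. Put $\nu_j=2^{-j}\mathbf 1_{\Omega_j}$.

Fix $j<L$. Round $j$ has steps $t=1,\dots,r$. In step $t$, a set $J\subseteq[M]$ changes a state $\xi$ to a state $\xi^J$ by setting $p_i=jr+t$ for all $i\in J$. If $t=1$ and $c(\xi)=j$, the counters of these registers also increase by one. Define linear operators on point masses by

$$T_t^\pm\mathbf 1_\xi=\frac1\alpha\sum_{J\ne\emptyset}\psi^\pm(J)\,\mathbf 1_{\xi^J}.$$

For fixed $\xi$, register $i$ of $\xi^J$ depends only on whether $i\in J$. Lemma A.1 therefore gives $\nu+T_t^+\nu\sim T_t^-\nu$.

Put $\nu_{j,t}=T_t^+\cdots T_1^+\nu_j$, with $\nu_{j,0}=\nu_j$. Since $r$ is even, telescoping gives $\nu_j+\rho_j\sim\nu_{j+1}$, where

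$$\rho_j=\sum_{t=1}^r(-1)^t\,T_t^-\nu_{j,t-1}+(\nu_{j+1}-\nu_{j,r}).\tag{8}$$

The $t$-th summand is supported on states with $p(\xi)=jr+t$, so its sign is $(-1)^{p(\xi)}$. After the first step, every state that occurs has $j+1\le c(\xi)\le j+M$. Thus $\nu_{j,r}$ is supported on $\Omega_{j+1}$. Its values sum to at most $2^{-r}2^{q}2^{-j}\le2^{-j-1}$. So the last summand in (8) is nonnegative, which again agrees with $(-1)^{p(\xi)}$.

Choose $\xi^*\in\Omega_L$, put $\nu^*=(2^q-|\Omega_L|)2^{-L}\mathbf 1_{\xi^*}$, and define

$$F=[\nu_0],\qquad R=\Bigl[\nu^*+\sum_{j<L}\rho_j\Bigr],\qquad S=[\nu_L+\nu^*].$$

Conditions 2, 3 and 4 follow from the preceding discussion and (7). The initial cost is at most $M2^{d+1}\le a$, and padding makes it equal to $a$. The gain is $L-q$. Since $a/(4M)<2^d\le a$, this is at least $a/(C_0K^4\log a)$ when $a\ge K^{C_0}$ and $C_0$ is large.

*The weights.* It remains to check that the weights are integers and have size $\mathrm{poly}(K,d)$. This is clear for the contributions of $\nu_0$, $\nu_L$ and $\nu^*$. All summands of $R$ have the same sign at any given state, so their weights add. We let the witness name $j$ and the summand of (8).

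A *positive ticket* is a pair $(J,y)$ with $0\le y<\psi^+(J)$, and a *negative ticket* is defined likewise from $\psi^-$. Tickets can be recognized by circuits of size $\mathrm{poly}(K)$.

The weight of the $t$-th summand at $\xi$ is $\alpha^{r-t}2^{c(\xi)-j}$ times the number of ways to reach $\xi$ from a state of $\Omega_j$ by $t-1$ positive tickets followed by a negative one. The prefactor is a power of two with exponent between 0 and $r\log\alpha+M$. It is produced by leaving that many witness bits free.

The weight of the last summand at $\xi\in\Omega_{j+1}$ is

$$2^{c(\xi)-j-1}\bigl(\alpha^r-2N(\xi)\bigr),$$

where $N(\xi)$ counts the ways to reach $\xi$ from a state of $\Omega_j$ by $r$ positive tickets. Let $N^*$ be the number of all sequences consisting of a state and $r$ positive tickets. Then $N^*\le2^q(\alpha/2)^r\le\alpha^r/2$, and

$$\alpha^r-2N(\xi)=(\alpha^r-2N^*)+2\bigl(N^*-N(\xi)\bigr).$$

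The first part is a nonnegative constant with $\mathrm{poly}(K,d)$ bits. The second counts twice each sequence that does not lead from $\Omega_j$ to $\xi$. A circuit of size $\mathrm{poly}(K,d)$ checks any of these witnesses by simulating one round. □

## B Summary of Results about Decision Lists

Figure 1 shows the number of examples under the uniform distribution, with $s=\log(1/\epsilon)$. The upper bounds omit factors polynomial in $n$. The lower bounds assume that $n$ is large enough. The first row is due to [BDJKS96].

| width | lower bound, $K\le s^\gamma$ | upper bound, $K=k$ | upper bound, $K=2k$ | upper bound, $K=Cs$ |
|---|---|---|---|---|
| $k=1$ | – | $\mathrm{poly}(1/\epsilon)$ | $\mathrm{poly}(1/\epsilon)$ | $\mathrm{poly}(1/\epsilon)$ |
| $k=2$ | open | $\exp_4(Cs)$ | $2^{s^C}$ | $\mathrm{poly}(1/\epsilon)$ |
| $k=3$ | $\exp_2(s^\gamma)$ | $A_3(Cs)$ | $\exp_4(Cs)$ | $\mathrm{poly}(1/\epsilon)$ |
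| $k\ge4$ | $A_{k-1}(s^\gamma)$ | $A_k(Cs)$ | $A_{k-1}(Cs)$ | $\mathrm{poly}(1/\epsilon)$ |

Figure 1: Sample complexity of $K$-RFA learning of $k$-DL.
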